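# Exact Class-Wise Calibration Without the Protected Attribute Is Undecidable

Claude

*Autonomous unpublished manuscript*

## Abstract

When the data does not determine a protected attribute, there may be no predictor that is calibrated within groups. We ask whether one can tell from the joint distribution if such a predictor exists. For binary labels one can. We prove that for three classes and two groups no algorithm can: given a table of rational probabilities, it is undecidable whether some randomized, attribute-blind predictor is exactly class-wise calibrated within both groups. This holds for a data alphabet of fixed size, and the numbers two and three are the smallest possible. Fair representations meet the same barrier. With seven groups and three binary labels, it is undecidable whether some randomized representation satisfies exact sufficiency for the first label and can be post-processed to satisfy it for each of the other two. With one downstream label, the question is decidable. Exactness matters here: the least calibration error can be computed to any precision.

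**Keywords and phrases** Algorithmic fairness, calibration, sufficiency, fair representations, undecidability

## 1 Introduction

Many predictors must work without knowing a person's race or sex, and are nonetheless audited for fairness with respect to these attributes. A basic requirement in such an audit is calibration within groups: a predicted probability should be correct in each group separately. Up to relabeling of the predictions, this is the criterion of *sufficiency*.

The classical impossibility theorems [4, 8] say that sufficiency conflicts with *separation*, the equality of error rates. Benger and Ligett [1] mapped the tradeoff between the two criteria and found a more basic obstacle. If the protected attribute $A$ is not encoded in the data $X$, then sufficiency for a label $Y$ can be unattainable even on its own. They proved that this happens whenever $I(A;X)<I(A;Y)$, and that a representation can likewise put sufficiency out of reach of its downstream users.

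Their inequality detects only some of the impossible cases. One would like a complete criterion, which takes the joint distribution and says whether the data is rich enough for calibrated prediction. Since all alphabets are finite and all probabilities are known, this looks like a finite-dimensional problem.

We show that in two natural settings no computable criterion exists. The first is multi-class prediction under *class-wise calibration* [10], which asks that among the people assigned probability $v$ for a given class, a fraction $v$ belong to that class. The second is a representation with two downstream users.

### 1.1 Our contribution

As in [1], predictors see only $X$ and may be randomized. Our results concern exact criteria.

We convert any Turing machine into a distribution with two groups, three classes and a data alphabet of fixed size (Theorem 6). If the machine accepts, some predictor with finitely many values is class-wise calibrated within groups. If it rejects, no predictor is. If it runs forever, such predictors exist, but all of them take infinitely many values.

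This settles the decidability of the existence question for every number of groups and classes (Corollary 10). It also shows that no computable function bounds the number of values that a calibrated predictor needs, and that the least error among finite predictors may not be attained (Corollary 11). Full sufficiency is a *stronger* requirement, and yet it has none of these features.

We then prove the same trichotomy for full sufficiency itself, when a representation must be sufficient for its own label and support sufficient post-processings for two others (Theorem 12). That construction uses binary labels and seven groups.

The main difficulty is that a predictor is an arbitrary channel, and with two groups calibration imposes only two linear equations per class and predicted value. We design a distribution on which these few equations force the predictions onto prescribed line segments in the simplex. The distributions along those segments then carry out a computation.

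### 1.2 Related Work

The closest work is [1], whose model we use. Its convex-hull method yields the decidable cases in Proposition 2. The minimum of $I(A;Y|R)$ over predictors is the intrinsic information of Maurer and Wolf [14], for which Christandl, Renner and Wolf [5] proved a cardinality bound. A later paper of Benger and Ligett [2] finds optimal sufficient binary classifiers when the attribute is available.

Multicalibration [7] is always feasible when groups are subsets of the data domain. Haghtalab, Jordan and Zhao [6] study an approximate, agnostic version without that assumption. Wald et al. [17] study calibration across domains, which is our setting with the domain as the attribute. Lechner et al. [11] prove impossibility results for representations that must serve several tasks under other fairness criteria. None of these works addresses decidability.

Related optimization problems over channels, such as the information bottleneck, are NP-hard [3]. Implication between conditional independence statements is undecidable, as shown by Li [12] and by Kühne and Yashfe [9]. There the input is an arbitrary list of constraints on arbitrarily many unknown variables. Here the constraints are fixed, and the input is a table of fixed size. To our knowledge, ours are the first undecidability results for the feasibility of a statistical fairness criterion on an explicit finite distribution.

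Our simulation borrows two ideas. The encoding of counters by prime powers is Minsky's [15]. Replacing a zero test by a guess that is verified on a separate branch is due to Lincoln et al. [13].

## 2 Preliminaries

The data $X$, label $Y\in[\ell]$ and protected attribute $A$ are finite random variables with rational joint probabilities. A *predictor*, or *representation*, is a random variable $R$ such that $(A,Y)\to X\to R$ is a Markov chain. It may take values in any standard Borel space, and it is *finite* if it takes finitely many values. A *post-processing* of $R$ is a variable $R'$ such that $(A,Y)\to X\to R\to R'$ is a Markov chain.

### 2.1 Sufficiency and Class-Wise Calibration

▶ **Definition 1.** *A predictor $R$ is* sufficient *for $Y$ if $A\perp Y\mid R$. A* forecast *is a predictor whose values are probability vectors $(R_1,\dots,R_\ell)$. It is* class-wise calibrated within groups*, or* calibrated *for short, if*
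$$P(Y=y\mid R_y,A)=R_y\quad\text{almost surely, for every }y\in[\ell].$$

Each coordinate of a calibrated forecast is sufficient for the binary label $\mathbf 1_{Y=y}$. If $R$ is sufficient for $Y$, then $P(Y=\cdot\mid R)$ is a calibrated forecast. For $\ell=2$, every calibrated forecast is also sufficient.

The next two facts describe what can be computed. Their proofs use standard arguments and appear in Appendix A.

▶ **Proposition 2.** *It is decidable whether a sufficient predictor exists. It is also decidable whether some predictor is sufficient for one given label and has a post-processing that is sufficient for another. In both cases, if a solution exists then a finite one does.*

Define the calibration error of a forecast by
$$\operatorname{err}(R):=\sum_{a,y}\mathbb E\,\Big|\mathbb E\big[\mathbf 1_{A=a}(\mathbf 1_{Y=y}-R_y)\mid R_y\big]\Big|.$$
Let $\operatorname{err}^*$ be its infimum over all forecasts. Let $\operatorname{err}_N$ be its minimum over forecasts whose coordinates are multiples of $1/N$.

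▶ **Proposition 3.** *The number $\operatorname{err}_N$ is the value of an explicit linear program, and $\operatorname{err}^*\le\operatorname{err}_N\le\operatorname{err}^*+\ell/N$. A calibrated forecast exists iff $\operatorname{err}^*=0$.*

### 2.2 Notation

We write $T_*\mu$ for the image of a measure $\mu$ under a map $T$, and $\lambda_*\mu$ when the map is multiplication by $\lambda$. The uniform distribution on $\{-t,t\}$ is $\sigma_t$. We set $H:=\{s\in\mathbb R^3: s_1+s_2+s_3=0\}$. Turing machines run on the empty input, and either accept, reject or run forever. Equalities between random variables hold almost surely.

## 3 Encoding Computations in Networks

Both main theorems start from the same problem about measures on an interval.

### 3.1 Networks and Flows

▶ **Definition 4** (Networks and flows)**.** *A* network *is a finite bipartite multigraph with left and right nodes. Each edge $e$ has a* charge *$f_e\in\mathbb Q^2\setminus\{0\}$ and a rational affine map $T_e(\tau)=p_e+\lambda_e\tau$ with $|p_e|+|\lambda_e|<1$. The charges at each node sum to zero.*

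*A* flow *assigns to each edge a probability measure $\mu_e$ on $[-1,1]$ with mean zero, such that the* balance equations
$$\sum_{e\ni u}f_e\,(T_e)_*\mu_e=0,\qquad \sum_{e\ni v}f_e\,\mu_e=0$$
*hold at every left node $u$ and every right node $v$, as identities of $\mathbb R^2$-valued measures. The flow is* finite *if every $\mu_e$ has finite support.*

▶ **Lemma 5.** *From a Turing machine $M$ one can compute a network, whose graph does not depend on $M$, and rationals $s_e\in(0,1)$, such that:*

1. *If $M$ accepts, there is a finite flow with second moments $s_e$.*
2. *If $M$ rejects, there is no flow.*
3. *If $M$ runs forever, there is a flow with second moments $s_e$, and there is no finite flow.*

The second moments are needed only in Section 4.4. The rest of this section proves the lemma.

### 3.2 From Machines to Equations

A two-counter machine has finitely many states and counters $n_1,n_2\ge0$. Each state does one of the following:

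- It accepts or rejects.
- It increments counter $i$ and moves to a state $q'$.
- It tests counter $i$. If $n_i=0$ it moves to $q'$. Otherwise it decrements $n_i$ and moves to $q''$.

By Minsky's theorem [15, Chapter 14], there is a fixed two-counter machine, with start state $q_0$, and a computable choice of initial counters for each $M$, such that the counter machine accepts, rejects or runs forever exactly as $M$ does. We apply the theorem to a universal machine that also counts its steps. An infinite run then visits infinitely many distinct configurations.

The *code* of the counters is $t=2^{-n_1}3^{-n_2}$, and $t_0$ denotes the initial code. Put $\pi_1=2$ and $\pi_2=3$, and add three *checker* states $z_0,z_1,z_2$. A *rule* has a head state and at most two children, each consisting of a state and a multiplier. The rules are:

- For an increment state, $q\to(q',1/\pi_i)$.
- For a test state, the two rules $q\to(q',1),(z_i,1)$ and $q\to(q'',\pi_i),(z_0,\pi_i)$.
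- For an accepting state, one rule without children. A rejecting state has no rule.
- For the checkers, $z_1\to(z_1,3)$, $\ z_2\to(z_2,2)$, $\ z_0\to(z_0,2)$ and $z_0\to(z_0,3)$.

Let $K$ be the number of rules, and let $\kappa:=\sigma_0+\sum_{\lambda\in\{1/3,\,1/2,\,1,\,2,\,3\}}\sigma_{\lambda/5}$. We introduce an unknown $\mu_\rho$ for each rule $\rho$ and an unknown $\nu_q$ for each state $q$. All unknowns are mean-zero probability measures on $[-1,1]$. For each state $q$ we impose
$$\frac{\mathbf 1_{q=q_0}}{200}\,\sigma_{t_0}+\frac14\sum_{\rho}\ \sum_{(q,\lambda)\text{ child of }\rho}\lambda_*\mu_\rho+c_q\nu_q=\sum_{\rho\text{ with head }q}\mu_\rho+\mathbf 1_{q\text{ is a checker}}\,\sigma_1+K\kappa. \tag{1}$$
The constant $c_q$ is chosen to make the total masses agree. Since $\kappa$ has mass $6$, we have $c_q>5K$.

We prescribe the second moment $1/50$ for every $\mu_\rho$. Equation (1) then determines a rational second moment for $\nu_q$. This number lies in $(0,1)$, because the right side contributes between $K/2$ and $2K$, while the first two terms on the left contribute less than $K/4$.

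**Every solution follows the run.** Take any solution of (1), with arbitrary second moments. Call a pair $(q,t)$ *active* if $t\in\{2^a3^b:a,b\in\mathbb Z\}$ and the left side of (1) for $q$ has an atom at $t$. The measure $\kappa$ has no atom of this form. Hence an active pair has $t\le1$, and at least one of the following holds:

- $q$ is a checker and $t=1$.
- Some rule $\rho$ with head $q$ has $\mu_\rho(\{t\})>0$. Then $(q',\lambda t)$ is active for every child $(q',\lambda)$ of $\rho$.

A checker rule at least doubles $t$, so an active checker pair leads to $t=1$ in finitely many steps. Thus if $(z_0,t)$ is active, then $t$ is a code. If $(z_i,t)$ is active for $i\in\{1,2\}$, then $t$ is a code with $n_i=0$.

Consequently, at an active test configuration the first rule can apply only if $n_i=0$, and the second only if $n_i\ge1$. The initial configuration is active, so by induction every configuration of the run is active. A rejecting configuration cannot be active, so there is no solution if $M$ rejects. If $M$ runs forever, then infinitely many codes are atoms of the finitely many $\mu_\rho$, so no solution has finite support.

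**A run that does not reject gives a solution.** Build a tree of pairs $(q,t)$ with root $(q_0,t_0)$. At each machine configuration, apply the rule that agrees with the run. Continue each checker branch until it reaches $t=1$. All the values $t$ lie in $(0,1]$, and the tree is finite if $M$ accepts.

Give a tree node of depth $d$ the weight $4^{-d}/200$. The total weight is at most $1/100$. Define
$$\mu_\rho:=\sum_{\text{nodes }(q,t)\text{ that apply }\rho}\text{weight}\cdot\sigma_t\ +\ x_\rho\sigma_{1/5}+x'_\rho\sigma_0 .$$
Here $x_\rho\in[1/4,1/2]$ makes the second moment $1/50$, and $x'_\rho>0$ makes the mass $1$.

The first two terms of (1) now consist of the weighted measures $\sigma_t$ of all tree nodes with state $q$, together with images of $\sigma_{1/5}$ and $\sigma_0$ whose sum is at most $K\kappa$. Each of those tree nodes either applies a rule with head $q$ or is a checker leaf with $t=1$. So the right side of (1) dominates these two terms. The difference is a nonnegative symmetric measure on $[-1,1]$ of mass $c_q$, and it defines $\nu_q$. All supports are finite if the tree is.

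### 3.3 From Equations to Networks

Move all the terms of (1) to one side, and write each point mass as the image of $\nu_q$ under a constant map. Each equation becomes a sum of terms $c\,T_*\mu$, where $\mu$ is an unknown, $T$ is affine, and the nonzero coefficients $c$ sum to zero. Replace every $T$ by $T/4$, so that the bound in Definition 4 holds.

Next to each term $c\,T_*\mu$, add the term $-c\,0_*\mu$. The added terms cancel within each equation. Now the coefficients of each *unknown*, taken over all equations, also sum to zero.

Create a left node for each equation. Suppose that an unknown occurs in terms $(c_1,T_1),\dots,(c_r,T_r)$, and put $C_j=c_1+\dots+c_j$, so that $C_0=C_r=0$. For this unknown, create left nodes $u_j$ and right nodes $v_j$, with $j$ taken modulo $r$. Give $v_j$ the following three edges.

| Other endpoint | Charge | Map |
|---|---|---|
| the equation containing term $j$ | $(c_j,0)$ | $T_j$ |
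| $u_{j-1}$ | $(C_{j-1},1)$ | $\tau/2$ |
| $u_j$ | $-(C_j,1)$ | $\tau/2$ |

The charges sum to zero at every node. Balance at $u_j$ says that its two edges carry the same measure. At $v_j$, the second coordinate of the balance equation says that the last two edges in the table carry the same measure. The first coordinate then says that the remaining edge carries it too.

Hence all $3r$ edges carry a single measure, and balance at the equation nodes is exactly (1). Flows therefore correspond to solutions of (1). Let $s_e$ be the prescribed second moment of the unknown carried by $e$. The machine $M$ affects only $t_0$, which does not affect the graph. This proves Lemma 5. ◀

## 4 Main Results

We return to the motivating question:

*Given the joint distribution, can one determine whether calibration within groups is achievable from the data alone?*

▶ **Theorem 6** (Calibration simulates computation)**.** *There are an integer $n$ and an algorithm that maps each Turing machine $M$ to a rational distribution $P(X,Y,A)$ of full support, with $X$ uniform on $n$ values, three classes and two groups, such that:*

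1. *If $M$ accepts, a finite calibrated forecast exists.*
2. *If $M$ rejects, no calibrated forecast exists.*
3. *If $M$ runs forever, a calibrated forecast exists, but no finite one does.*

The theorem follows from Lemma 5 together with Lemmas 8 and 9 below.

### 4.1 From Networks to Distributions

We begin by removing the requirement that the parameters be probabilities.

▶ **Lemma 7.** *Let $X$ be uniform on a finite set, and let $\alpha\in\mathbb Q$ and $\beta,\gamma\in H\cap\mathbb Q^3$ be functions of $X$. One can compute a rational $\eta>0$ and a rational distribution $P(X,Y,A)$ of full support, with three classes and two groups, whose calibrated forecasts are exactly the variables $R=(\frac13,\frac13,\frac13)+\eta S$, where $S$ is a bounded $H$-valued predictor satisfying*
$$\mathbb E[\beta_y-S_y\mid S_y]=0,\qquad \mathbb E[\gamma_y-\alpha S_y\mid S_y]=0\qquad(y=1,2,3). \tag{2}$$

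**Proof.** For $a\in\{-1,1\}$, set
$$P(a,y\mid x):=\tfrac12\Big[\tfrac13+\eta\beta_y+a\eta\big(\tfrac\alpha3+\eta\gamma_y\big)\Big].$$
These numbers sum to $1$ and are positive for small $\eta$. We have $P(a\mid x)=\frac12(1+a\eta\alpha)$, and so
$$P(a,y\mid X)-P(a\mid X)R_y=\tfrac12\big[\eta(\beta_y-S_y)+a\eta^2(\gamma_y-\alpha S_y)\big].$$
By the Markov property, calibration says that the left side has conditional mean zero given $R_y$, for both values of $a$. This is (2). Finally, (2) implies $|S_y|\le\max|\beta_y|$, so $R$ is a probability vector when $\eta$ is small. ◀

Fix a network. Replace each edge $e$, from a left node $u$ to a right node $v$, by a path $u,u',v',v$ through two new nodes. Call the three edges of this path the *wires* $e^1,e^2,e^3$, in order. The wire $e^2$ is the *middle* wire, and the other two are *outer* wires.

Assign $u$ and $v'$ to class 1, and assign $u'$ and $v$ to class 2. Every wire then has one endpoint in each of these classes. Give the three wires the charges $f_e,-f_e,f_e$. The charges still sum to zero at every node. We write $f_w=(D_w,L_w)$ for the charge of a wire $w$.

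Give the nodes distinct powers of two as integer *addresses*. For a wire $w$, let $j_1(w)$ and $j_2(w)$ be the addresses of its class 1 and class 2 endpoints, and put $j_3=-j_1-j_2$. Then $j(w)\in H$. No two wires have the same endpoints, so $j_3$ is injective. Set
$$\delta:=\frac1{2\cdot\text{largest address}},\qquad \varepsilon:=\frac{\delta}{1000},\qquad \alpha_w:=(1+\delta)j_1(w)+j_2(w).$$
Since $-j_3(w)<\alpha_w\le-j_3(w)+\frac12$, the numbers $\alpha_w$ are positive and strictly decreasing in $j_3(w)$.

Multiplying the first coordinate of every charge by a positive constant does not change the flows. We may therefore assume that $|D_w|\le\varepsilon$, and that $|D_w|\max_{w'}\alpha_{w'}<|L_w|$ whenever $L_w\ne0$. In particular,
$$\text{no charge is parallel to any of the vectors }(1,\alpha_w). \tag{3}$$

Attach to the wires the following affine maps into $H$:
$$\begin{aligned}
g_{e^1}(\tau)&=\varepsilon\,\big(T_e(\tau),\ -T_e(\tau),\ 0\big),\\
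g_{e^2}(\tau)&=\varepsilon\,\big(-\tau,\ -T_e(\tau),\ \tau+T_e(\tau)\big),\\
g_{e^3}(\tau)&=\varepsilon\,\big(-\tau,\ \tau,\ 0\big).
\end{aligned}$$
When two wires meet at a new node of class $y$, their maps have the same $y$-th coordinate.

The data is $X=(W,B)$, where $W$ is a uniform wire and $B$ is an independent uniform sign. Put $b:=g_W(B)$ and $h:=(1,-1,0)$. We apply Lemma 7 to
$$\alpha=\alpha_W,\qquad \beta=j(W)+b+D_Wh,\qquad \gamma=\alpha_W\big(j(W)+b\big)+L_Wh .$$
The size of the data alphabet is six times the number of edges of the network. With $Z:=S-j(W)$, condition (2) becomes
$$\mathbb E\big[(1,\alpha_W)(b_y-Z_y)+h_yf_W\ \big|\ S_y\big]=0\qquad(y=1,2,3). \tag{4}$$

▶ **Lemma 8.** *A flow yields a calibrated forecast, which is finite if the flow is finite.*

**Proof.** Draw $W$, then draw $\tau\sim\mu_e$ for the edge $e$ containing $W$, and then draw a sign $B$ with mean $\tau$. Since $\mu_e$ has mean zero, $(W,B)$ has the required distribution. Set $S=j(W)+g_W(\tau)$. The conditional law of $S$ given $X$ defines a predictor.

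We have $\mathbb E[b-Z\mid W,\tau]=0$, so (4) reduces to $\mathbb E[f_W\mid S_y]=0$ for $y=1,2$. Knowing $S_y$ amounts to knowing the class $y$ endpoint of $W$ and the value $Z_y$. At an original node, the condition is the balance equation. At a new node, the two wires have opposite charges and the same law of $Z_y$, so they cancel. ◀

### 4.2 Every Calibrated Forecast Encodes a Flow

▶ **Lemma 9.** *A calibrated forecast yields a flow, which is finite if the forecast is finite.*

**Proof.** Let $S$ be a bounded $H$-valued predictor satisfying (4). Note that $|b_1|,|b_2|\le\varepsilon$ and $|b_3|\le2\varepsilon$.

*Step 1: The third coordinate reveals the wire.* Let $w(s)$ be the wire whose value of $j_3$ is nearest to $s$, with ties broken in a fixed way. Since $h_3=0$, condition (4) gives
$$\mathbb E\Big[\big(\alpha_W-\alpha_{w(S_3)}\big)\big(j_3(W)+b_3-S_3\big)\Big]=0 .$$
The integrand vanishes when $W=w(S_3)$. Otherwise, $j_3(W)-S_3$ has absolute value at least $\frac12$ and the same sign as $j_3(W)-j_3(w(S_3))$. As $\alpha$ is strictly decreasing in $j_3$, the integrand is then negative. Hence $W=w(S_3)$, and (4) gives
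$$\mathbb E[b_3-Z_3\mid W,Z_3]=0. \tag{5}$$
In particular, $|Z_3|\le2\varepsilon$, and $Z_3=0$ on outer wires.

*Step 2: The other coordinates reveal the endpoints.* Let $r:=\beta-S\in H$. By (2),
$$\mathbb E[\varphi(S_y)\,r_y]=0\quad\text{for every locally bounded measurable }\varphi. \tag{6}$$
The second component of (4) gives $\mathbb E[\alpha_Wr_1]=\mathbb E[\alpha_WD_W]-\mathbb E[L_W]$. Group the wires by their endpoints. Since the charges at each node sum to zero, the sums $\sum_wL_w$, $\sum_wj_1(w)D_w$ and $\sum_wj_2(w)D_w$ all vanish. Thus $\mathbb E[\alpha_Wr_1]=0$. Also $\mathbb E[j_2(W)r_3]=0$ by (5). Using $r_2=-r_1-r_3$, we obtain
$$\mathbb E\big[(1+\delta)j_1(W)\,r_1-j_2(W)\,r_2\big]=0. \tag{7}$$

We now choose two test functions. Let $\psi$ vanish on $[-\frac14,\frac14]$, rise linearly from $0$ to $1$ on $[\frac14,\frac34]$, and satisfy $\psi(s+1)=\psi(s)+1$. This function is odd and 2-Lipschitz. Let $\chi(s)$ be the multiple of $\frac14$ nearest to $s$, with ties rounded up, so that $\chi(s+1)=\chi(s)+1$. If $\chi(s)\neq0$, then $|s|\ge\frac18$, and $\chi(s)$ has the sign of $s$ and absolute value at least $|s|/2$.

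Apply (6) with $\psi+\delta\chi$ for $y=1$ and with $\psi$ for $y=2$, and subtract. The addresses are integers, so their contribution is exactly (7). Writing $r=c-Z$ with $c:=b+D_Wh$, we are left with $\mathbb E F=0$, where
$$F:=\delta\chi(Z_1)(Z_1-c_1)+\psi(Z_1)(Z_1-c_1)-\psi(Z_2)(Z_2-c_2).$$
Here $|c_1|,|c_2|\le2\varepsilon$. Put $z=Z_1$ and $z'=-Z_2$, so that $|z-z'|=|Z_3|\le2\varepsilon$.

If $\chi(z)=0$, then $|z|\le\frac18$ and $|z'|\le\frac14$, so $F=0$. Otherwise $|z|\ge\frac18\ge4\varepsilon$, and the first term of $F$ is at least $\delta z^2/4\ge\delta|z|/32$. The other two terms satisfy
$$\begin{aligned}
\big|\psi(z)(z-c_1)-\psi(z')(z'+c_2)\big|&\le|\psi(z)|\,|z-z'-c_1-c_2|+|\psi(z)-\psi(z')|\,|z'+c_2|\\
&\le2|z|\cdot6\varepsilon+4\varepsilon\,(|z|+4\varepsilon)\ \le\ 20\varepsilon|z|\ =\ \delta|z|/50 .
\end{aligned}$$
So $F>0$ in this case, which must therefore have probability zero. We conclude that $|Z_1|,|Z_2|\le\frac14$. For $y=1,2$, the value $S_y$ thus determines both $j_y(W)$ and $Z_y$.

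*Step 3: Two moment identities hold on each middle wire.* For $y=1,2$, let $m_{w,y}$ be the law of $Z_y$ given $W=w$, and define the signed measure
$$\theta_{w,y}(\cdot):=\mathbb E\big[(b_y-Z_y)\mathbf 1_{Z_y\in\,\cdot}\mid W=w\big].$$
Since $W$ is uniform, Step 2 and (4) give, at each node of class $y$,
$$\sum_{w\text{ at the node}}\big[(1,\alpha_w)\,\theta_{w,y}+h_yf_w\,m_{w,y}\big]=0. \tag{8}$$
At a new node, where the middle wire $w=e^2$ meets an outer wire $w'$, this reads
$$(1,\alpha_w)\,\theta_{w,y}+(1,\alpha_{w'})\,\theta_{w',y}=h_yf_e\,(m_{w,y}-m_{w',y}). \tag{9}$$
The vectors $(1,\alpha_w)$ and $(1,\alpha_{w'})$ are linearly independent. Taking total masses in (9) therefore shows that both $\theta_{w,y}$ and $\theta_{w',y}$ have mass zero. So the means of $m_{w,y}$ and $m_{w',y}$ are $g_w(0)_y$ and $g_{w'}(0)_y$, which are equal.

Now integrate the identity function against (9). The right side vanishes, and linear independence gives $\int z\,d\theta_{w,y}(z)=0$. Together with (5), this shows that every middle wire $w$ satisfies
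$$\mathbb E[b_y-Z_y\mid W=w]=0,\qquad\mathbb E[Z_y(b_y-Z_y)\mid W=w]=0\qquad(y=1,2,3). \tag{10}$$

*Step 4: On a middle wire, the forecast lies on a segment.* Condition on $W=w=e^2$. Write $g_w(\tau)=g_w(0)+\tau d$, where $d=\varepsilon(-1,-\lambda_e,1+\lambda_e)\in H$. Both $d_1$ and $d_3$ are nonzero. Let $V:=Z-g_w(0)\in H$. Then $b-Z=Bd-V$, and (10) gives
$$\mathbb E[V_y^2]=d_y\,\mathbb E[BV_y]\qquad(y=1,2,3).$$
Substituting $d_3=-d_1-d_2$ and $V_3=-V_1-V_2$ verifies the identity
$$d_2d_3V_1^2+d_1d_3V_2^2+d_1d_2V_3^2=-(d_2V_1-d_1V_2)^2 .$$
The left side has expectation $d_1d_2d_3\,\mathbb E[B(V_1+V_2+V_3)]=0$. Hence $d_2V_1=d_1V_2$, which means that $Z=g_w(\tau)$ for $\tau:=V_1/d_1$.

Since $d_3\ne0$, the variables $Z_3$ and $\tau$ determine each other, and (5) becomes $\mathbb E[B\mid\tau]=\tau$. It follows that $\tau$ lies in $[-1,1]$ and has mean zero, and that $\theta_{w,1}=\theta_{w,2}=0$. Let $\mu_e$ be the law of $\tau$. It has finite support if $S$ is finite.

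*Step 5: The measures $\mu_e$ are balanced.* Equation (9) now reads
$$(1,\alpha_{w'})\,\theta_{w',y}=h_yf_e\,(m_{w,y}-m_{w',y}).$$
By (3), both sides vanish, so $\theta_{w',y}=0$ and $m_{w',y}=m_{w,y}$. On an outer wire we have $Z_2=-Z_1$ and $b_2=-b_1$, so these conclusions transfer by reflection to its other endpoint. Thus all the measures $\theta$ vanish, and
$$m_{e^1,1}=(\varepsilon T_e)_*\mu_e,\qquad m_{e^3,2}=\varepsilon_*\mu_e .$$
At the original nodes, (8) is now the balance equation, up to rescaling the line by $\varepsilon$. ◀

This completes the proof of Theorem 6.

### 4.3 There Is No Computable Criterion for Calibration

Recall that $\Sigma_1$ is the class of computably enumerable problems, and that $\Pi_1$ is the class of their complements.

▶ **Corollary 10** (The boundary of decidability)**.** *Fix the number $k$ of groups and the number $\ell$ of classes. If $k=1$ or $\ell\le2$, the existence of a calibrated forecast is decidable, and is equivalent to the existence of a finite one. If $k\ge2$ and $\ell\ge3$, the existence of a calibrated forecast is $\Pi_1$-complete, and the existence of a finite one is $\Sigma_1$-complete.*

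**Proof.** For $k=1$, the constant forecast $P(Y)$ is calibrated. For $\ell\le2$, use Proposition 2.

In Theorem 6, a calibrated forecast exists iff $M$ does not reject, and a finite one exists iff $M$ accepts. This gives hardness for $(k,\ell)=(2,3)$. For larger $k$, split a group by independent coins. For larger $\ell$, add classes of probability zero, whose coordinates vanish in every calibrated forecast.

The existence of a calibrated forecast with at most a given number of values is a first-order sentence over the reals, so it is decidable [16]. The finite problem is therefore in $\Sigma_1$. By Proposition 3, a calibrated forecast exists iff $\operatorname{err}_N\le\ell/N$ for all $N$, which is a $\Pi_1$ condition. ◀

▶ **Corollary 11.** *For two groups, three classes and the fixed data alphabet of Theorem 6:*

1. *No computable function of the distribution bounds the least number of values of a finite calibrated forecast, whenever one exists.*
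2. *No computable positive rational-valued function of the distribution is a lower bound on $\operatorname{err}^*$ whenever $\operatorname{err}^*>0$.*
3. *For some distribution, the infimum of $\operatorname{err}$ over finite forecasts is zero and is not attained.*

**Proof.** A bound as in the first statement would decide the finite problem, by [16]. A bound as in the second would decide whether $\operatorname{err}^*=0$, by Proposition 3. For the third, apply Theorem 6 and Proposition 3 to a machine that runs forever. ◀

For comparison, the least deviation from full sufficiency is always attained by a finite predictor [1, Lemma 10].

### 4.4 Post-Processing

Suppose that a provider releases a representation that is sufficient for its own label $Y_0$. Two downstream users have labels $Y_1$ and $Y_2$, and each needs a sufficient predictor. Call a representation $R$ *admissible* if it is sufficient for $Y_0$ and has post-processings $R^{(1)}$ and $R^{(2)}$ that are sufficient for $Y_1$ and $Y_2$, respectively. With only one downstream user, existence is decidable by Proposition 2.

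▶ **Theorem 12** (Two downstream users)**.** *There is an algorithm that maps each Turing machine $M$ to a rational distribution $P(X,A,Y_0,Y_1,Y_2)$, with a data alphabet of fixed size, seven groups and binary labels, such that:*

1. *If $M$ accepts, a finite admissible representation exists.*
2. *If $M$ rejects, no admissible representation exists.*
3. *If $M$ runs forever, an admissible representation exists, but no finite one does.*

*In particular, the existence of an admissible representation is undecidable, whether or not it is required to be finite.*

**Proof.** Take the network and the numbers $s_e$ of Lemma 5. The data is $X=(W,B,B')$, where $W$ is now a uniform *edge*, and $B,B'$ are signs with $P(b,b'\mid e)=(1+bb's_e)/4$.

Label the edges and nodes by distinct multiples of $3$. Let $J_0(e)$, $J_1(e)$ and $J_2(e)$ be the labels of $e$, its left endpoint and its right endpoint. Define
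$$G_0(e,\tau)=J_0(e)+\tau,\qquad G_1(e,\tau)=J_1(e)+T_e(\tau),\qquad G_2(e,\tau)=J_2(e)+\tau,$$
and put $\beta_i=G_i(W,B)$ and $\beta_i'=G_i(W,B')$. Let
$$(N_1,\dots,N_6):=(J_0(W),\beta_0,\beta_1,\beta_2,0,0).$$
For $a\le4$, set $U_{i,a}:=N_a\beta'_i$. Let $(U_{i,5},U_{i,6})$ be $(B-B',0)$ for $i=0$, and $f_W$ for $i=1,2$.

For $a\le6$ and a small rational $\eta>0$, set
$$\begin{gathered}
P(A=a\mid X)=\tfrac17+\eta N_a,\qquad P(Y_i=1\mid X)=\tfrac12+\eta\beta'_i,\\
P(A=a,Y_i=1\mid X)=\tfrac1{14}+\tfrac\eta2N_a+\tfrac\eta7\beta_i'+\eta^2U_{i,a}.
\end{gathered}$$
The seventh group takes the remaining probability, and the labels are independent given $(X,A)$. All probabilities are positive for small $\eta$. For any predictor $Q$,
$$\operatorname{Cov}(\mathbf 1_{A=a},Y_i\mid Q)=\eta^2\big(\mathbb E[U_{i,a}\mid Q]-\mathbb E[N_a\mid Q]\,\mathbb E[\beta'_i\mid Q]\big).$$
Therefore $Q$ is sufficient for $Y_i$ iff both of the following hold:
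$$\operatorname{Cov}(N_a,\beta'_i\mid Q)=0\quad\text{for }a\le4, \tag{11}$$
$$\mathbb E[B-B'\mid Q]=0\ \text{ if }i=0,\qquad \mathbb E[f_W\mid Q]=0\ \text{ if }i\in\{1,2\}. \tag{12}$$

*From a flow to a representation.* Take a flow with second moments $s_e$. Draw $W$, then $\tau\sim\mu_W$, and then conditionally independent signs $B,B'$ with mean $\tau$. This gives $X$ its required distribution. Set $R=R^{(0)}=(W,\tau)$, and $R^{(i)}=G_i(W,\tau)$ for $i=1,2$.

The conditional mean $\mathbb E[\beta'_i\mid W,\tau,B]=G_i(W,\tau)$ is a function of $R^{(i)}$, and each $N_a$ is a function of $(W,B)$. This gives (11). Condition (12) is immediate for $i=0$. For $i=1,2$ it is balance at the left and right nodes, respectively. So $R$ is admissible, and it is finite if the flow is finite.

*From a representation to a flow.* Let $R$ be admissible. Put $V=\mathbb E[\beta_0'\mid R]$, and let $\hat J$ be the multiple of $3$ nearest to $V$, with ties rounded up. By (11) with $a=1$,
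$$\mathbb E\big[(J_0(W)-\hat J)(\beta_0'-V)\big]=0.$$
If $J_0(W)\ne\hat J$, then $J_0(W)-V$ has absolute value at least $\frac32$ and the sign of $J_0(W)-\hat J$. Since $|\beta_0'-J_0(W)|=1$, the integrand is then positive. Hence $J_0(W)=\hat J$, so $R$ determines $W$.

Let $\tau:=\mathbb E[B'\mid R]$. By (12) we have $\mathbb E[B\mid R]=\tau$, and by (11) with $a=2$ we have $\mathbb E[BB'\mid R]=\tau^2$. For $i=1,2$, write $\Gamma_i:=G_i(W,\tau)$. Since $G_i$ is affine in its second argument,
$$\mathbb E[\beta_i\mid R]=\mathbb E[\beta_i'\mid R]=\Gamma_i,\qquad\mathbb E[\beta_i\beta_i'\mid R]=\Gamma_i^2 .$$
The Markov chain $X\to R\to R^{(i)}$ and (11) now give
$$\operatorname{Var}(\Gamma_i\mid R^{(i)})=\operatorname{Cov}(\beta_i,\beta_i'\mid R^{(i)})=0 .$$
So $R^{(i)}$ determines $\Gamma_i$, and (12) implies $\mathbb E[f_W\mid\Gamma_i]=0$.

Let $\mu_e$ be the law of $\tau$ given $W=e$. It is supported in $[-1,1]$ and has mean $\mathbb E[B'\mid W=e]=0$. The identities $\mathbb E[f_W\mid\Gamma_i]=0$ are the balance equations for these measures. We have obtained a flow, which is finite if $R$ is finite. The three claims follow from Lemma 5. ◀

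## 5 Discussion

Full sufficiency imposes one condition on each output of a predictor, and convexity then reduces the existence question to finite dimension. Class-wise calibration pools the outputs in several overlapping ways, as does a representation with two users. A condition on one pool then constrains a second pool, which constrains a third, and our results show that such a chain can run an arbitrary computation. Reading the attribute as a domain, it is also undecidable whether two given distributions admit a common class-wise calibrated, randomized three-class forecast.

These are worst-case results about exact criteria. Our data alphabet is fixed but large, and the distributions are specially constructed. Randomization is essential, since a deterministic forecast takes at most $|\mathcal X|$ values. For any fixed number of classes, Proposition 3 approximates the least calibration error in time polynomial in the input size and the inverse precision. What cannot be computed is the precision needed to tell a small error from none.

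We do not know whether Theorem 12 holds with three groups. We also leave open its analogue for a single label, in which the two users ask for different points on the separation-sufficiency curve of [1].

## A Proofs for Section 2

**Proof of Proposition 2.** Call the labels $Y_0$ and $Y_1$. Let $\mathcal V_i$ be the set of distributions of $X$ under which $A$ and $Y_i$ are independent, with their conditional law given $X$ held fixed. This set is compact and semialgebraic. A predictor is sufficient for $Y_i$ iff its posterior on $X$ lies in $\mathcal V_i$ almost surely.

The posteriors of a predictor average to $P(X)$. Conversely, every finite convex decomposition $P(X)=\sum_r w_rQ_r$ arises from the predictor $P(r\mid x)=w_rQ_r(x)/P(x)$. So a predictor sufficient for $Y_0$ exists iff $P(X)\in\operatorname{conv}\mathcal V_0$.

Each posterior of a post-processing is an average of posteriors of $R$. A solution to the second problem therefore implies
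$$P(X)\in\operatorname{conv}\big(\mathcal V_1\cap\operatorname{conv}\mathcal V_0\big).$$
Conversely, this inclusion gives a finite two-level decomposition. Let $R$ report both indices, and let its post-processing report the outer one.

By Carathéodory's theorem, each convex combination needs at most $|\mathcal X|$ terms. Both conditions are thus first-order sentences over the reals with rational coefficients, and such sentences are decidable [16]. ◀

**Proof of Proposition 3.** On a fixed grid, $\operatorname{err}$ is a sum of absolute values of linear functions of $P(R\mid X)$, so minimizing it is a linear program. Clearly $\operatorname{err}^*\le\operatorname{err}_N$.

Given any forecast $R$, draw an independent uniform $U\in[0,1)$ and set
$$N\tilde R_y:=\lfloor N(R_1+\dots+R_y)+U\rfloor-\lfloor N(R_1+\dots+R_{y-1})+U\rfloor .$$
Then $\tilde R$ is a grid forecast with $|\tilde R_y-R_y|\le1/N$. Given $(X,Y,A,R)$, the variable $N\tilde R_y$ has the law of $\lfloor NR_y+U\rfloor$, which depends only on $R_y$. For $|\varphi|\le1$, put $\bar\varphi(R_y)=\mathbb E[\varphi(\tilde R_y)\mid R_y]$. Then
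$$\mathbb E\big[\mathbf 1_{A=a}(\mathbf 1_{Y=y}-\tilde R_y)\varphi(\tilde R_y)\big]\le\mathbb E\big[\mathbf 1_{A=a}(\mathbf 1_{Y=y}-R_y)\bar\varphi(R_y)\big]+P(a)/N .$$
Taking the supremum over $\varphi$ and summing over $a$ and $y$ gives $\operatorname{err}(\tilde R)\le\operatorname{err}(R)+\ell/N$.

A calibrated forecast has error zero. Conversely, suppose that a sequence of forecasts has errors tending to zero. Since the simplex is compact, the laws $P(R\mid x)$ converge weakly along a subsequence, for all $x$. The limiting forecast satisfies $\mathbb E[\mathbf 1_{A=a}(\mathbf 1_{Y=y}-R_y)\varphi(R_y)]=0$ for all $a$, $y$ and continuous $\varphi$, so it is calibrated. ◀
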